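\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\RERM}{\mathrm{RERM}}

\title{Adversarially Robust Regression by Averaging over Subsamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attias and Hanneke proved that real-valued classes of finite fat-shattering dimension are agnostically PAC learnable under $\ell_p$ losses and arbitrary test-time perturbations, and that the learner can be proper if the class is convex. We give a short proof of this theorem. The learner averages robust empirical risk minimizers over all subsets containing a third of the sample. Its analysis combines a leave-one-out inequality, adapted from recent work on robust classification, with Hoeffding's lemma. It needs no boosting, sample compression, dual class or martingales. The proof also removes the dual fat-shattering dimension from the sample complexity.
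\end{abstract}

\section{Introduction}

A predictor is adversarially robust if it stays accurate when its input is perturbed at test time. Montasser, Hanneke and Srebro \cite{MHS19} showed that minimizing the empirical robust loss can fail to produce such a predictor, already for binary classes of VC dimension one. They also showed that an improper learner, based on sample compression, succeeds for every VC class.

Attias and Hanneke \cite{AH23} extended the positive result to regression. An adversary may replace an input $x$ by any point of a set $\cU(x)$, and the error of $f:\cX\to[0,1]$ under a distribution $\cD$ is
\[
\err_{\ell_p}(f)=\E_{(x,y)\sim\cD}\Big[\sup_{z\in\cU(x)}|f(z)-y|^p\Big].
\]
Their main theorem \cite[Theorem 4.1]{AH23} states that
\begin{equation}\label{eq:AH}
\tilde\cO\left(\frac{\fat(\cH,c\epsilon/p)\,\fat^*(\cH,c\epsilon/p)}{\epsilon^2}+\frac1{\epsilon^2}\log\frac1\delta\right)
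\end{equation}
examples suffice to come within $\epsilon$ of the best error in a class $\cH$, with probability $1-\delta$. Here $\fat^*$ is the fat-shattering dimension of the dual class, which can be exponential in $\fat$. A second learner is proper for convex classes, at the price of a leading term $\fat^3\,\fat^*/\epsilon^5$ \cite[Theorem 3.1]{AH23}. Both proofs are long, and we ask: \textit{how little is needed to obtain these guarantees?}

\paragraph{Main results.}
\begin{itemize}
\item In Section~\ref{sec:reg} we prove both theorems with one learner. It is proper for convex classes, and its sample complexity is
\[
\cO\left(\frac{\fat(\cH,c\epsilon/p)\log(2/\epsilon)+\log(2/\delta)}{\epsilon^2}\right),
\]
with constants independent of $p$.
\item In Section~\ref{sec:cutoff} we apply the same method to realizable learning with the cutoff loss. This recovers \cite[Theorem 5.1]{AH23}, again without the dual dimension, and gives a worst-case guarantee at the endpoint $p=\infty$.
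\end{itemize}

\paragraph{Technical contributions and related work.}
\textit{Sample compression.} The proof in \cite{AH23} inflates the sample by all its perturbations and discretizes the result with a cover of the dual class. It then finds weak learners through an interpolation theorem with point-dependent cutoffs, boosts them, sparsifies the ensemble, and encodes it as a compression scheme. We use none of these steps. For the non-robust loss, Zhang, Yang and Wang \cite{ZYW26} recently removed the dual dimension from the size of such schemes.

\textit{Bagging.} The closest arguments to ours concern binary classes. Montasser \cite{Mon26} and, independently, Hanneke and Shaeiri \cite{HS26} showed that bagging \cite{Bre96} robust empirical risk minimizers gives sample complexity linear in the VC dimension. Both start from a leave-one-out bound. In particular, \cite{HS26} fixes one perturbation of each example and compares the examples that a random subsample retains with those it omits. That idea is theirs, and Lemma~\ref{lem:loo} is its version for convex losses and subsamples of fixed size.

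\textit{From leave-one-out to high probability.} A leave-one-out bound controls the expected error. To obtain high probability, both \cite{Mon26} and \cite{HS26} add a second layer of aggregation, over prefixes of the sample, and use the forward and backward martingale argument of Aden-Ali et al.\ \cite{ACSZ23}. Our simplification is to drop this stage. The holdout error, averaged over all splits of the sample, is \emph{equal} to an average of leave-one-out errors, so it is bounded on every sample. Hoeffding's lemma compares holdout error with true error on one split, and convexity carries the comparison to the average over splits. This use of convexity goes back to Hoeffding's treatment of $U$-statistics \cite{Hoe63}. It was applied to cross-validation by Blum, Kalai and Langford \cite{BKL99}, and to subsample averages by Cornec \cite{Cor10}.

Besides Hoeffding's lemma, the main proof imports one result: a classical covering number bound \cite{MV03}, which does not involve perturbations.

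\section{Problem Setup and Preliminaries}

Fix a nonempty class $\cH\subseteq[0,1]^\cX$, a map $\cU:\cX\to2^\cX$ with $x\in\cU(x)$, and a distribution $\cD$ on $\cX\times[0,1]$. As in \cite{AH23}, measurability is assumed throughout. For a sample $S=((x_i,y_i))_{i=1}^m$ and $1\le p<\infty$, put
\[
\ell_i(f)=\sup_{z\in\cU(x_i)}|f(z)-y_i|^p\in[0,1].
\]
A supremum of convex functions is convex, so $\ell_i$ and $\err_{\ell_p}$ are convex on $[0,1]^\cX$.

\paragraph{Learning models.}
In \emph{robust regression}, the learner receives $S\sim\cD^m$ and must return, with probability at least $1-\delta$, a function $\hat h$ with
\begin{equation}\label{eq:goal}
\err_{\ell_p}(\hat h)\le\inf_{h\in\cH}\err_{\ell_p}(h)+\epsilon.
\end{equation}
For the second model, let $\err_\eta(f)=\PP_{(x,y)\sim\cD}\{\sup_{z\in\cU(x)}|f(z)-y|\ge\eta\}$. In \emph{realizable robust $(\eta,\beta)$-regression}, some $h\in\cH$ has $\err_\eta(h)=0$, and the goal is $\err_{\eta+\beta}(\hat h)\le\epsilon$. In either model, the sample complexity is the least $m$ for which one learner succeeds on all admissible $\cD$. A learner is \emph{proper} if its output always belongs to $\cH$.

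\paragraph{Oracles.}
For $\alpha>0$, fix a deterministic rule $\RERM_{p,\alpha}$ that maps a sequence of examples to a member of $\cH$ whose average robust loss on the sequence is within $\alpha$ of the infimum over $\cH$. The rule $\RERM_{\infty,\alpha}$ does the same for the objective $\max_i\sup_{z\in\cU(x_i)}|h(z)-y_i|$.

\paragraph{Complexity measures.}
A real-valued class $\cF$ \emph{$\gamma$-shatters} points $w_1,\dots,w_k$ if there are levels $r_1,\dots,r_k$ such that every $\sigma\in\{\pm1\}^k$ admits an $f\in\cF$ with $\sigma_i(f(w_i)-r_i)\ge\gamma$ for all $i$. Such points are necessarily distinct: if $w_i=w_j$ and $r_i\ge r_j$, the signs $\sigma_i=1$, $\sigma_j=-1$ cannot be realized. The supremum of such $k$ is $\fat(\cF,\gamma)$.

\paragraph{Notation.}
We write $[m]=\{1,\dots,m\}$, and $S_A$ for the subsequence indexed by $A\subseteq[m]$. The symbols $\E_A,\E_I,\E_J$ denote finite averages over index sets, with the sample held fixed. The numbers $K$ and $c_0$ are the universal constants of Lemma~\ref{lem:MV}, and $\tilde\cO$ suppresses polylogarithmic factors.

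\section{Robust Regression}\label{sec:reg}

\begin{theorem}\label{thm:main}
Let $1\le p<\infty$ and $\epsilon,\delta\in(0,1)$. Put $\alpha=\epsilon/6$, suppose that $d=\fat(\cH,c_0\alpha/p)$ is finite, and let $n$ be an integer with
\begin{equation}\label{eq:n}
n\ge\frac2{\alpha^2}\max\Big\{Kd\ln\frac2\alpha,\ \ln\frac1\delta\Big\}.
\end{equation}
For every $\cU$ and $\cD$, the output of Algorithm~\ref{alg:avg} on $S\sim\cD^{3n}$ satisfies \eqref{eq:goal} with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
The output is a finite average of members of $\cH$, so the learner is proper when $\cH$ is convex. Theorem~\ref{thm:main} thus gives both \eqref{eq:AH} and the proper learning guarantee of \cite{AH23}. Those results also list $p=\infty$, which we treat in Remark~\ref{rem:infty}.
\end{remark}

\begin{algorithm}[H]
\caption{Subsample-Averaged Robust Regressor}\label{alg:avg}
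\textbf{Input:} A sample $S$ of size $3n$.\\
\textbf{Parameters:} Loss exponent $p$, tolerance $\alpha$.
\begin{enumerate}
\item For every $A\subseteq[3n]$ with $|A|=n$, compute $h_A=\RERM_{p,\alpha}(S_A)$.
\end{enumerate}
\textbf{Output:} The average $\hat h$ of the functions $h_A$.
\end{algorithm}

For $I\subseteq[3n]$ with $|I|\ge n$, let
\[
f_I=\binom{|I|}{n}^{-1}\sum_{A\subseteq I,\ |A|=n}h_A.
\]
This function depends only on $S_I$, and $\hat h=f_{[3n]}$.

\begin{lemma}[Leave-one-out bound]\label{lem:loo}
Assume \eqref{eq:n}. For every sample $S$, every $J\subseteq[3n]$ of size $2n$, and every $h^\star\in\cH$,
\[
\frac1{2n}\sum_{i\in J}\Big(\ell_i(f_{J\setminus\{i\}})-\ell_i(h^\star)\Big)\le4\alpha.
\]
\end{lemma}

\paragraph{Proof overview.}
Appendix~\ref{app:reg} contains all details. There are two steps.
\begin{enumerate}
\item In Lemma~\ref{lem:loo}, example $i$ is used to attack a single function, $f_{J\setminus\{i\}}$. We may therefore fix one perturbation $z_i$ per example before drawing $A\subseteq J$. What remains is a non-robust problem on $2n$ points. The loss of $h_A$ on the half $A$ is controlled by robust risk minimization, and on average its loss on the other half is not much larger.
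\item The output $\hat h$ is the average of the functions $f_I$ with $|I|=2n-1$. Each has $n+1$ unseen examples, which form a holdout set. Testing $f_I$ on an unseen example $i$ gives a leave-one-out term for $J=I\cup\{i\}$. So the first step bounds the average holdout error, and Hoeffding's lemma transfers the bound to the true error.
\end{enumerate}

\section{Robust $(\eta,\beta)$-Regression}\label{sec:cutoff}

For the cutoff loss we keep the subsamples and aggregate by the median. The proof appears in Appendix~\ref{app:cutoff}, and Theorem~\ref{thm:main} does not depend on it.

\begin{theorem}\label{thm:cutoff}
Let $\eta>0$ and $\beta,\epsilon,\delta\in(0,1)$. Suppose that $d=1+\fat(\cH,\beta/16)$ is finite and that $\err_\eta(h)=0$ for some $h\in\cH$. Draw $S\sim\cD^{3n}$, where
\[
n\ge\frac C\epsilon\Big(d\ln^2\frac{2d}{\beta\epsilon}+\ln\frac1\delta\Big)
\]
and $C$ is a sufficiently large universal constant. Let $h_A=\RERM_{\infty,\beta/4}(S_A)$ for every $A\subseteq[3n]$ of size $n$. With probability at least $1-\delta$, the pointwise median of the $h_A$ has $\err_{\eta+\beta}\le\epsilon$, and their average has $\err_{\eta+\beta}\le2\epsilon/\beta$.
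\end{theorem}

\begin{remark}[The endpoint $p=\infty$]\label{rem:infty}
The formula for $\err_{\ell_p}$ needs an interpretation at $p=\infty$. The proofs in \cite{AH23} treat this case together with $p=1$, using the per-example loss $\sup_{z\in\cU(x)}|f(z)-y|$. For the expectation of that loss, the claim is Theorem~\ref{thm:main} with $p=1$.

One could instead take the essential supremum of that loss over $(x,y)\sim\cD$. Let $\eta^\star$ be its infimum over $\cH$. Apply Theorem~\ref{thm:cutoff}, whose learner does not use $\eta$, with $\eta=\eta^\star+\epsilon/2$, $\beta=\epsilon/2$ and accuracy $\epsilon^2/4$. With $\tilde\cO\big((\fat(\cH,\epsilon/32)+\log(2/\delta))/\epsilon^2\big)$ examples, the average then has loss below $\eta^\star+\epsilon$ outside a set of $\cD$-measure at most $\epsilon$. This learner is again proper for convex classes.

No learner can avoid the exceptional set, even without perturbations. Take $\cH=\{h_0,h_1\}$ on $\{a,b\}$, with $h_j(a)=0$ and $h_j(b)=j$, and label the data by $h_j$. If $b$ is rare enough, the sample misses it with probability close to one, and any prediction at $b$ is off by at least $1/2$ for one value of $j$.
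\end{remark}

\section{Discussion}

The proof of Theorem~\ref{thm:main} uses only that the loss is bounded and convex, and that the \emph{non-robust} loss class has small covers. The result is statistical: Algorithm~\ref{alg:avg} makes $\binom{3n}{n}$ oracle calls, and unlike the learners of \cite{AH23} it does not produce a compression scheme. We close with two questions. (i) How many oracle calls does robust regression require? For classification, the answer is governed by the dual VC dimension \cite{Mon26}. (ii) Can the factor $\log(2/\epsilon)$ be removed while keeping the scale $c\epsilon/p$?

\appendix

\section{Auxiliary Results}

\begin{lemma}[{Covering numbers \cite[Theorem 1]{MV03}}]\label{lem:MV}
There are universal constants $K,c_0>0$ with the following property. For every finite probability space $(\Omega,\mu)$ and $0<\alpha<1$, every $\cF\subseteq[-1,1]^\Omega$ has an $\alpha$-cover in $L_2(\mu)$ consisting of at most $(2/\alpha)^{K\,\fat(\cF,c_0\alpha)}$ functions in $[-1,1]^\Omega$.
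\end{lemma}

Let $W$ be the mean of at least $n$ independent centered random variables, each confined to an interval of length $2$. Hoeffding's lemma \cite{Hoe63} gives
\begin{equation}\label{eq:mgf}
\E e^{\lambda W}\le e^{\lambda^2/(2n)}\qquad\text{for all }\lambda>0.
\end{equation}

\begin{lemma}\label{lem:subg}
If $W_1,\dots,W_N$ each satisfy \eqref{eq:mgf}, with arbitrary dependence among them, then for all $\alpha>0$,
\[
\text{\rm(a)}\quad \E\max_jW_j\le\sqrt{\frac{2\ln N}{n}},
\qquad\qquad
\text{\rm(b)}\quad \PP\Big\{\frac1N\sum_jW_j>\alpha\Big\}\le e^{-n\alpha^2/2}.
\]
\end{lemma}

\begin{proof}
For (a), Jensen's inequality gives $e^{\lambda\E\max_jW_j}\le Ne^{\lambda^2/(2n)}$; take logarithms and optimize $\lambda$. For (b), the average satisfies \eqref{eq:mgf} because the exponential is convex; apply Markov's inequality with $\lambda=n\alpha$.
\end{proof}

\section{Proofs for Section~\ref{sec:reg}: Robust Regression}\label{app:reg}

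We first record a standard non-robust estimate.

\begin{lemma}[Random halves]\label{lem:split}
Assume \eqref{eq:n}. Let $(z_i,y_i)_{i\in J}$ be any $2n$ labeled points, put $g_i(f)=|f(z_i)-y_i|^p$, and let $A$ be a uniformly random $n$-subset of $J$. Then
\[
\E_A\sup_{h\in\cH}\frac1n\Big(\sum_{i\in J\setminus A}g_i(h)-\sum_{i\in A}g_i(h)\Big)\le3\alpha.
\]
\end{lemma}

\begin{proof}
The map $s_i(t)=\operatorname{sign}(t-y_i)|t-y_i|^p$ is increasing and $p$-Lipschitz on $[0,1]$. If the class $\cF=\{i\mapsto s_i(h(z_i)):h\in\cH\}$ $\gamma$-shatters some indices at levels $r_i$, then $\cH$ $(\gamma/p)$-shatters the corresponding $z_i$ at levels $s_i^{-1}(r_i)$. Hence $\fat(\cF,c_0\alpha)\le d$. Apply Lemma~\ref{lem:MV} with the uniform measure on $J$ and take absolute values. This gives $N\le(2/\alpha)^{Kd}$ vectors in $[0,1]^J$ such that, for every $h\in\cH$, one of them, $v$, has $\frac1{2n}\sum_{i\in J}|g_i(h)-v_i|\le\alpha$. The supremum in the lemma is therefore at most $2\alpha+\max_vW_v$, where $W_v=\frac1n\big(\sum_{J\setminus A}v_i-\sum_Av_i\big)$.

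Generate $A$ by splitting $J$ into $n$ pairs uniformly at random and choosing one index from each pair with a fair coin. Given the pairs, $W_v$ is a mean of $n$ independent centered variables in $[-1,1]$, so it satisfies \eqref{eq:mgf}. By Lemma~\ref{lem:subg}(a) and \eqref{eq:n}, $\E\max_vW_v\le\alpha$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
Fix any $z_i\in\cU(x_i)$ for $i\in J$, and take $g_i$ and $A$ as in Lemma~\ref{lem:split}. Each $i\in J$ lies outside $A$ with probability $1/2$, and $f_{J\setminus\{i\}}=\E_A[h_A\mid i\notin A]$. Thus
\begin{align*}
\frac1{2n}\sum_{i\in J}g_i(f_{J\setminus\{i\}})
&\le\E_A\,\frac1n\sum_{i\in J\setminus A}g_i(h_A)
&&\text{($g_i$ is convex)}\\
&\le\E_A\,\frac1n\sum_{i\in A}\ell_i(h_A)+3\alpha
&&\text{(Lemma~\ref{lem:split} and $g_i\le\ell_i$)}\\
&\le\E_A\,\frac1n\sum_{i\in A}\ell_i(h^\star)+4\alpha
&&\text{(definition of $h_A$)}\\
&=\frac1{2n}\sum_{i\in J}\ell_i(h^\star)+4\alpha.
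\end{align*}
The last line does not involve the $z_i$, and each $z_i$ occurs in just one term of the leftmost sum. Taking the supremum over each $z_i\in\cU(x_i)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Before drawing the sample, fix $h^\star\in\cH$ with $\err_{\ell_p}(h^\star)\le\inf_{h\in\cH}\err_{\ell_p}(h)+\alpha$. Write
\[
\Delta(f)=\err_{\ell_p}(f)-\err_{\ell_p}(h^\star),\qquad
\Delta_i(f)=\ell_i(f)-\ell_i(h^\star)\in[-1,1].
\]
Let $I$ and $J$ range uniformly over the subsets of $[3n]$ of sizes $2n-1$ and $2n$, respectively. On every sample,
\begin{equation}\label{eq:swap}
\E_I\,\frac1{n+1}\sum_{i\notin I}\Delta_i(f_I)
=\E_J\,\frac1{2n}\sum_{i\in J}\Delta_i(f_{J\setminus\{i\}})\le4\alpha.
\end{equation}
The equality holds because both sides average $\Delta_i(f_I)$ uniformly over the pairs $(I,i)$ with $i\notin I$. The inequality is Lemma~\ref{lem:loo}.

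For each $I$, put
\[
W_I=\Delta(f_I)-\frac1{n+1}\sum_{i\notin I}\Delta_i(f_I).
\]
Given $S_I$, the function $f_I$ is fixed, and the $n+1$ terms $\Delta_i(f_I)$ are independent with mean $\Delta(f_I)$. So $W_I$ satisfies \eqref{eq:mgf}. By Lemma~\ref{lem:subg}(b) and \eqref{eq:n}, $\E_IW_I\le\alpha$ with probability at least $1-\delta$.

Every $n$-set lies in equally many sets $I$, so $\hat h=\E_If_I$. On the event above, convexity and \eqref{eq:swap} give
\[
\Delta(\hat h)\le\E_I\Delta(f_I)\le\E_IW_I+4\alpha\le5\alpha.
\]
By the choice of $h^\star$ and $\epsilon=6\alpha$, this implies \eqref{eq:goal}.
\end{proof}

\section{Proofs for Section~\ref{sec:cutoff}: Robust $(\eta,\beta)$-Regression}\label{app:cutoff}

Here we use the covering bound of Alon et al.\ \cite{ABCH97} (see \cite[Theorem 12.8]{AB99}) in the following form. For $0<t<1$, the restriction of $\cH$ to any $k$ points has a $t$-cover in the supremum norm whose size $N$ satisfies $\log_2N\le K'(1+\fat(\cH,t/4))\ln^2(2k/t)$, where $K'$ is universal.

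\begin{proof}[Proof of Theorem~\ref{thm:cutoff}]
By realizability, almost surely $|h_A(z)-y_i|\le\eta+\beta/4$ whenever $i\in A$ and $z\in\cU(x_i)$. Say that $h_A$ \emph{errs} on $(z,y)$ if $|h_A(z)-y|>\eta+3\beta/4$. Let $q_I(x,y)$ be the maximum, over $z\in\cU(x)$, of the fraction of $n$-sets $A\subseteq I$ for which $h_A$ errs on $(z,y)$. Put $Q_I=\E_{(x,y)\sim\cD}\,q_I(x,y)$ and $L=K'd\ln^2(16n/\beta)$.

\emph{Leave-one-out bound.} We adapt the counting argument of \cite{HS26}. Fix $J$ of size $2n$, and for $i\in J$ let $z_i$ attain $q_{J\setminus\{i\}}(x_i,y_i)$. For a uniform $n$-set $A\subseteq J$, let $M_A$ count the $i\in J$ such that $h_A$ errs on $(z_i,y_i)$. All these indices lie outside $A$, so
\[
\frac1{2n}\sum_{i\in J}q_{J\setminus\{i\}}(x_i,y_i)=\frac1n\,\E_AM_A.
\]
Take a $(\beta/4)$-cover of $\cH$ on $(z_i)_{i\in J}$ of size at most $2^L$. For each $v$ in it, let $B_v=\{i\in J:|v_i-y_i|>\eta+\beta/2\}$. If $v$ approximates $h_A$, then $B_v$ is disjoint from $A$ and $|B_v|\ge M_A$. A fixed $B\subseteq J$ is disjoint from $A$ with probability $\binom{n}{|B|}/\binom{2n}{|B|}\le2^{-|B|}$. Hence
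\[
2^{\E_AM_A}\le\E_A2^{M_A}\le\sum_v2^{|B_v|}\,\PP\{A\cap B_v=\emptyset\}\le2^L,
\]
and the leave-one-out average is at most $L/n$.

\emph{Holdout bound.} For $|I|=2n-1$, let $W_I=\sum_{i\notin I}\big(Q_I/2-q_I(x_i,y_i)\big)$. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E[e^{-q_I(x_i,y_i)}\mid S_I]\le e^{-Q_I/2}$ for $i\notin I$. Independence gives $\E e^{W_I}\le1$. By convexity and Markov's inequality, $\E_IW_I\le\ln(1/\delta)$ with probability at least $1-\delta$. Divide by $n+1$ and count pairs $(I,i)$ as in \eqref{eq:swap}. Since a maximum of averages is at most the average of the maxima, we obtain
\[
Q_{[3n]}\le\E_IQ_I\le\frac{2\big(L+\ln(1/\delta)\big)}{n}\le\frac\epsilon2,
\]
where the last step holds for $C$ large enough.

\emph{Aggregation.} If the median errs on $(z,y)$, so do at least half of the $h_A$. Its error $\err_{\eta+\beta}$ is therefore at most $\PP_\cD\{q_{[3n]}\ge1/2\}\le\epsilon$. At every $z\in\cU(x)$, the average is within $\eta+3\beta/4+q_{[3n]}(x,y)$ of $y$. Its error is therefore at most $\PP_\cD\{q_{[3n]}\ge\beta/4\}\le2\epsilon/\beta$.
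\end{proof}

\end{document}
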